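# The Signal Strength Required for the Oracle Property in Ultra-high Dimensional Logistic Regression under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a logistic model with $n$ observations, $p$ covariates and $q$ nonzero coefficients, whose design has compatibility constant $\kappa$. Choi [2019] established the oracle property of the calibrated CCCP when every nonzero coefficient is of larger order than $\kappa^{-2}q\sqrt{\log p/n}$. The smaller thresholds known for related algorithms rest on eigenvalue conditions that compatibility does not imply.

We show that under compatibility alone the minimax threshold is $\kappa^{-1}\sqrt{(q+\log p)/n}$. The estimator attaining it uses a combinatorial search. We also give a multi-stage calibrated CCCP that solves $O(\log q)$ convex programs. It returns the oracle estimator when the $j$th nonzero coefficient exceeds a constant times $w_j\kappa^{-2}\sqrt{\log(2q)\log p/n}$. The weights $w_j$ depend only on the design and the support, and their average is at most 2. Both upper bounds follow from a factorization of the compatibility condition.

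**Keywords:** logistic loss, compatibility condition, oracle estimator, minimum signal strength, minimax threshold, SCAD, MCP.

# Chapter 1. Introduction

## 1.1 Overview

The oracle estimator of a sparse logistic model is the maximum likelihood estimator computed on the true support. A procedure can reproduce it only if the nonzero coefficients are large enough, and the size required depends on the design.

Theorem 1 of Choi [2019] treats this problem under the compatibility condition, one of the weakest design conditions used for the LASSO. Its proof bounds the error of every coordinate by the total $l_1$ error, which costs a factor $q$ in the signal strength. We improve that theorem in two ways, keeping its compatibility condition and dropping its eigenvalue condition on the true support.

| Result | Order required of $\lvert\beta_j^*\rvert$ | Computation |
|---|---|---|
| Choi [2019] | $\kappa^{-2}q\sqrt{\log p/n}$ | 2 convex programs |
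| Theorem 1, fixed $R$ | $\kappa^{-2}\min(w_jq^{1/R},q)\sqrt{\log p/n}$ | $R+2$ convex programs |
| Corollary 1 | $\kappa^{-2}w_j\sqrt{\log(2q)\log p/n}$ | $O(\log q)$ convex programs |
| Theorem 2 | $\kappa^{-1}\sqrt{(q+\log p)/n}$ | subset search |
| Theorem 3 (lower bound) | $\kappa^{-1}\sqrt{(q+\log p)/n}$ | any estimator |

Here $w_j\ge1$, and the weights sum to at most $2q$ over the support. The convex procedure therefore pays the factor $q$ once in total, instead of once per coefficient. Theorems 2 and 3 determine, up to constants, the best threshold common to all coefficients. In that threshold $q$ and $\log p$ add instead of multiplying. When $\log p\gtrsim q$ and $\kappa$ is fixed, compatibility thus requires no more signal than an orthogonal design.

## 1.2 Outline of the paper

Chapter 2 reviews earlier work. Chapter 3 gives the algorithm, the assumptions and the upper bounds. Chapter 4 gives two examples that prove the lower bound. Chapter 5 states what remains open.

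# Chapter 2. Literature Review: Signal Strength and Design Conditions

## 2.1 Nonconvex penalized regression

Fan, Xue and Zou [2014] obtain the oracle estimator by local linear approximation. They use a restricted eigenvalue condition and signals of order at least $\sqrt{q\log p/n}$. The order $\sqrt{\log p/n}$ is reached by Zhang [2013] for least squares, and by Loh and Wainwright [2017] and Fan et al. [2018] for losses including the logistic loss. These results assume sparse eigenvalue bounds or restricted strong convexity. Compatibility with a fixed $\kappa$ allows the smallest sparse eigenvalue to be of order $1/q$, as in Example 1 below.

For best subset selection in the linear model, Shen et al. [2013] and Guo, Zhu and Fan [2020] give conditions in terms of a separation margin. Bounding that margin by compatibility yields the threshold $\kappa^{-1}\sqrt{q\log p/n}$. The threshold of Theorem 2 is smaller by a factor of order $\sqrt{\min(q,\log p)}$.

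## 2.2 The calibrated CCCP

Wang, Kim and Li [2013] introduced the calibrated concave-convex procedure (CCCP) for least squares. It computes a LASSO at level $\tau\lambda$ and then takes one CCCP step at level $\lambda$. For the logistic version, Choi [2019] assumes

$$\tau\kappa^{-2}q=o(1),\qquad \tau\lambda\asymp\sqrt{\log p/n},\qquad \lambda=o(d^*),$$

where $d^*$ is the smallest absolute nonzero coefficient.

Our algorithm inserts two known devices between these steps. One is the capped-$l_1$ iteration of Zhang [2013]. The other is the sample splitting and cleaning of Wasserman and Roeder [2009]. The estimator of Theorem 2 uses the thresholded parameter space of Fan and Lv [2013].

## 2.3 Review of the compatibility condition

Van de Geer and Bühlmann [2009] compare compatibility with other design conditions. Its standard consequence is an $l_1$ error of order $\kappa^{-2}q\sqrt{\log p/n}$ for the LASSO [Bühlmann and van de Geer, 2011].

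Our main tool, Lemma 1, converts compatibility at the single size $q$ into inequalities for smaller sets. Its proof adapts the exhaustion, random sign and duality arguments of factorization theory [Nikishin, 1970; Maurey, 1974]. Bourgain and Tzafriri [1987] use related arguments for submatrices. Kelner et al. [2023] isolate a small set of ill-conditioned covariates under a spectral assumption. We are not aware of an earlier version of Lemma 1.

# Chapter 3. The multi-stage calibrated CCCP for the logistic model

## 3.1 Introduction

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$ with

$$P(Y=1\mid X)=b'(X^T\beta^*),\qquad b(t)=\log(1+e^t).$$

We assume $p\ge n\ge3$ and suppress dependence on $n$. Write $S=\{j:\beta_j^*\ne0\}$, $q=|S|\ge1$ and $d^*=\min_{j\in S}|\beta_j^*|$. Let

$$\Sigma=E[XX^T],\qquad H=E[b''(X^T\beta^*)XX^T],\qquad \|h\|_\Sigma^2=h^T\Sigma h.$$

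The loss is $L_n(\beta)=n^{-1}\sum_i\{b(\mathbf x_i^T\beta)-y_i\mathbf x_i^T\beta\}$. The oracle estimator $\hat\beta^{(o)}$ minimizes $L_n$ among vectors supported on $S$.

For a penalty $p_\lambda$, put $J_\lambda(t)=p_\lambda(|t|)-\lambda|t|$. The CCCP objective at $\check\beta$ is

$$Q_\lambda(\beta\mid\check\beta)=L_n(\beta)+\sum_jJ_\lambda'(\check\beta_j)\beta_j+\lambda\|\beta\|_1 .$$

## 3.2 The proposed algorithm

Fix $\lambda,\tau>0$ and an integer $1\le R<n$. Take $R+1$ disjoint batches of size $N=\lfloor n/(R+1)\rfloor$, and let $L^{(r)}$ be the average loss on batch $r$.

1. **Calibration.** Set $T_0=\emptyset$. For $r=1,\dots,R$, compute
$$\hat\beta^{(r)}\in\operatorname{argmin}_\beta\{L^{(r)}(\beta)+\tau\lambda\|\beta_{T_{r-1}^c}\|_1\},\qquad T_r=\{j:|\hat\beta_j^{(r)}|>\lambda\}.$$
2. **Cleaning.** Let $\bar\beta$ minimize $L^{(R+1)}$ among vectors supported on $T=T_R$. Let $\hat\sigma_j^2=(\hat\Sigma_{TT}^{-1})_{jj}$, where $\hat\Sigma$ is the Gram matrix of batch $R+1$. Set $\check\beta_j=\bar\beta_j$ if $j\in T$ and $|\bar\beta_j|>\tau\lambda\hat\sigma_j$. Otherwise set $\check\beta_j=0$.
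3. **CCCP step.** On the full sample, compute $\hat\beta(\lambda)=\operatorname{argmin}_\beta Q_\lambda(\beta\mid\check\beta)$.

If a required minimizer or inverse does not exist, the algorithm returns zero.

## 3.3 Assumptions

**(A1)** $E[X_j^2]=1$ and $|X_j|\le K$ almost surely for every $j$, where $K$ is a constant.

**(A2)** *Compatibility.* For some $\kappa\in(0,1]$, we have $\kappa\|h_I\|_1\le\sqrt q\,\|h\|_\Sigma$ whenever $|I|\le q$ and $\|h_{I^c}\|_1\le3\|h_I\|_1$.

**(A3)** $J_\lambda$ is differentiable, $J_\lambda'(0)=0$, and $J_\lambda'(t)=-\lambda\,\mathrm{sign}(t)$ for $|t|>a\lambda$, where $a>1$. This holds for the SCAD and the MCP.

**(M)** *Margin.* $H\succeq c_0\Sigma$ for a constant $c_0>0$.

Conditions (A1)–(A3) come from Choi [2019]. Condition (M) is the Hessian form of the quadratic margin condition used in the proof of Lemma 1 there. It holds, for instance, when $X^T\beta^*$ is bounded. Some such condition is needed, since very large coefficients make the data separable and the oracle estimator then does not exist.

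Throughout, $C$ and $c$ are positive constants that depend only on $K$ and $c_0$ and may change from line to line. We record the consequences of the assumptions that the proofs use.

**Population inequalities.** Put $\|h\|_\kappa=\|h\|_\Sigma/\kappa$. If $I$ indexes the $q$ largest $|h_j|$, then (A2) gives $\|h_I\|_1\le\max\{\sqrt q\|h\|_\kappa,\|h\|_1/4\}$. For $\alpha\ge1$, a set of at most $\alpha q$ indices carries $l_1$ mass at most $\alpha\|h_I\|_1$. Taking $\alpha=4/3$ and $\alpha=2$ gives

$$\|h_V\|_1\le\tfrac43\sqrt q\,\|h\|_\kappa+\tfrac12\|h_{V^c}\|_1\quad\text{if }|V|\le4q/3,\tag{3.1}$$

$$\|h\|_1\le2\sqrt q\,\|h\|_\kappa\quad\text{if }\|h\|_0\le2q.\tag{3.2}$$

Define the cone $\mathcal C=\{h:\|h\|_1\le10^3\sqrt q\,\|h\|_\kappa\}$. It contains every $2q$-sparse vector.

**Sample inequalities.** Consider any sample of size $N\le n$, with average loss $L$ and Gram matrix $\hat\Sigma=N^{-1}\sum_i\mathbf x_i\mathbf x_i^T$. Put

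$$\hat H=\nabla^2L(\beta^*),\qquad z=-\nabla L(\beta^*),\qquad \epsilon=\sqrt{\log p/N},\qquad \zeta=q\epsilon^2/\kappa^2 .$$

Suppose that $q\epsilon/\kappa^2$ is below a sufficiently small constant. In particular $\zeta\le\epsilon$.

Let $\mathcal D$ be the event that all entries of $\hat\Sigma-\Sigma$ and $\hat H-H$ are at most $3K^2\epsilon$ in absolute value. Hoeffding's inequality gives $P(\mathcal D^c)\le4p^{-2}$. On $\mathcal D$, the corresponding quadratic forms are at most $3K^2\epsilon\|h\|_1^2$ in absolute value. Since also $b''\le1/4$, every $h\in\mathcal C$ satisfies

$$\tfrac12\|h\|_\Sigma^2\le h^T\hat\Sigma h\le2\|h\|_\Sigma^2,\qquad \tfrac{c_0}2\|h\|_\Sigma^2\le h^T\hat Hh\le\|h\|_\Sigma^2 .\tag{3.3}$$

As in Bach [2010], we use $b''(s+t)\ge e^{-|t|}b''(s)$. With $\nu=c_0e^{-2K}/4$, it gives on $\mathcal D$

$$L(\beta+h)-L(\beta)-\nabla L(\beta)^Th\ge\nu\|h\|_\Sigma^2\tag{3.4}$$

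whenever $h\in\mathcal C$, $\|h\|_1\le1$ and $\|\beta-\beta^*\|_1\le1$.

Now condition on covariates in $\mathcal D$. For any $v\in\mathcal C$ determined by them, Hoeffding's inequality and (3.3) give

$$P(|v^Tz|>t\|v\|_\Sigma)\le2e^{-Nt^2}.\tag{3.5}$$

For $|A|\le2q$, let $u^A=\hat H_{AA}^{-1}z_A$, extended by zeros. For $v\in\mathbb R^A$, let $\|v\|_\circ=(v^T\Sigma_{AA}^{-1}v)^{1/2}$ be the dual norm. By (3.3), $\|\hat H_{AA}^{-1}v\|_\Sigma\le2\|v\|_\circ/c_0$. Hence, for $v$ determined by the covariates,

$$P(|v^Tu^A|>t\|v\|_\circ)\le2e^{-cNt^2}.\tag{3.6}$$

## 3.4 Theoretical properties

We prove the two theorems first and the three supporting lemmas afterwards. Lemma 1 constructs a set $U\supseteq S$ and weights $w_j$, $j\in U$. We write $w(W)=\sum_{j\in W}w_j$.

**Theorem 1.** *Assume (A1)–(A3) and (M). There are weights $w_j\ge1$, depending only on $(\Sigma,S,\kappa)$, with*

$$\frac1q\sum_{j\in S}w_j\le2,$$

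*and constants $C_1,c_1>0$, depending only on $(K,c_0)$, such that the following holds. Suppose*

$$C_1\sqrt{\frac{\log p}{N}}\le\tau\lambda\le\frac{c_1\kappa^2}{q},\qquad \tau\kappa^{-2}q^{1/R}\le c_1,$$

*and*

$$|\beta_j^*|\ge(a+3)\,\lambda\min\{w_j,\ 1+C_1\tau\kappa^{-2}q\}\quad\text{for all }j\in S.$$

*Then $P(\hat\beta(\lambda)=\hat\beta^{(o)})\ge1-C/p$.*

For $R=1$ this gives the signal requirement of Choi [2019]. For general $R$, take $\tau=c_1\kappa^2q^{-1/R}$ and the smallest admissible $\lambda$. The requirement is then of order $\kappa^{-2}\min(w_jq^{1/R},q)\sqrt{R\log p/n}$.

*Proof.* Put $\mu=\tau\lambda$, $\gamma=\tau/\kappa^2$ and $\bar w_j=\min\{w_j,1+C_1\gamma q\}$. We take $C_1$ large and $c_1$ small. Since $\mu/\kappa\le\gamma\lambda$ and $\sqrt{w_j}\le w_j\le2q$,

$$8\mu\sqrt{w_j}/\kappa\le\bar w_j\lambda\qquad(j\in S).\tag{3.7}$$

Let $\tilde\beta$ be the maximum likelihood estimator on a fixed set $A$ with $S\subseteq A\subseteq U$, computed from one batch or from the full sample. On the event of Lemma 2, part (c) of that lemma, Lemma 1(iii) and (3.7) give

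$$|\tilde\beta_j-\beta_j^*|\le\bar w_j\lambda\qquad(j\in S).\tag{3.8}$$

*Calibration.* Measure the error of a set $T$ by

$$m(T)=w(S\setminus T)+|T\setminus U|.$$

False selections inside $U$ are not counted. We have $m(T_0)\le2q$.

Condition on the first $r-1$ batches, suppose $|T_{r-1}\setminus U|\le2q/9$, and put $m=m(T_{r-1})$. Apply Lemma 3 to batch $r$ with $T=T_{r-1}$. The vector $h=\hat\beta^{(r)}-\tilde\beta$ satisfies

$$\|h\|_\kappa\le C\gamma\lambda\sqrt m,\qquad\|h_{U^c}\|_1\le C\gamma\lambda m,\qquad\|h\|_1\le C\gamma\lambda q .$$

Since $\tilde\beta$ vanishes outside $U$, the second bound gives $|T_r\setminus U|\le C\gamma m$.

Let $W=S\setminus T_r$. For $j\in W$, the signal condition and (3.8) give $|h_j|\ge\bar w_j\lambda$. For large $C_1$, the third bound then forces $\bar w_j=w_j$. Lemma 1(ii) now yields

$$\lambda w(W)\le\|h_W\|_1\le C\gamma\lambda\{m+\sqrt{m\,w(W)}\}.$$

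As $\gamma\le1$, it follows that $w(W)\le C\gamma m$. Therefore

$$m(T_r)\le C\gamma\,m(T_{r-1})\le\tfrac19q^{-1/R}\,m(T_{r-1}).$$

By induction, $|T_r\setminus U|\le m(T_r)\le2q/9$ at every stage, and $m(T_R)\le2/9$. A nonzero value of $m$ is at least one, so $S\subseteq T_R\subseteq U$.

*Cleaning.* Condition on the first $R$ batches, and apply Lemma 2 to the last batch with $A=T_R$. By (3.3), $\hat\sigma_j^2$ is within a factor 2 of $(\Sigma_{AA}^{-1})_{jj}$. Thus $|\bar\beta_j-\beta_j^*|\le\mu\hat\sigma_j$ for all $j\in A$, and every index outside $S$ is deleted.

For $j\in S$, Lemma 1(iii) and (3.7) give $\mu\hat\sigma_j\le\bar w_j\lambda$. Hence $|\bar\beta_j|\ge(a+2)\bar w_j\lambda$. So $\check\beta$ has support $S$ and the signs of $\beta^*$, and its nonzero entries exceed $a\lambda$ in absolute value.

*CCCP step.* By (A3),

$$Q_\lambda(\beta\mid\check\beta)=L_n(\beta)+\lambda\sum_{j\in S}\{|\beta_j|-\mathrm{sign}(\beta_j^*)\beta_j\}+\lambda\|\beta_{S^c}\|_1 .$$

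Apply Lemma 2 to the full sample with $A=S$. By (3.8), $\hat\beta^{(o)}$ has the signs of $\beta^*$, so the nonnegative middle term vanishes at $\hat\beta^{(o)}$. The gradient $\nabla L_n(\hat\beta^{(o)})$ is zero on $S$, and its other entries are at most $\mu\le\lambda/2$ in absolute value. Convexity gives

$$Q_\lambda(\beta\mid\check\beta)-Q_\lambda(\hat\beta^{(o)}\mid\check\beta)\ge\tfrac\lambda2\|\beta_{S^c}\|_1 .$$

Every minimizer is therefore supported on $S$ and minimizes $L_n$ there. It equals $\hat\beta^{(o)}$ by uniqueness. The total failure probability is at most $C(R+2)p^{-2}\le C/p$. □

**Corollary 1.** *Assume (A1)–(A3), (M) and $q^2\log(2q)\log p\le c\kappa^4n$. Take $R=\lceil\log(2q)\rceil$, $\tau=c_1\kappa^2/e$ and $\lambda=C\kappa^{-2}\sqrt{\log(2q)\log p/n}$.*

*(i) If $|\beta_j^*|\ge(a+3)w_j\lambda$ on $S$, then $P(\hat\beta(\lambda)\ne\hat\beta^{(o)})\le C/p$.*

*(ii) Fix the design and $S$, and draw the nonzero coefficients at random before the data. Suppose that (M) holds almost surely and that $P(|\beta_j^*|\le t)\le t/\theta$ for all $t>0$ and $j\in S$. Then*

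$$P(\hat\beta(\lambda)\ne\hat\beta^{(o)})\le C/p+2(a+3)q\lambda/\theta .$$

*Proof.* Part (i) is Theorem 1 with $q^{1/R}\le e$. The weights do not depend on the values of the coefficients, so (ii) follows from (i), a union bound and $w(S)\le2q$. □

For independent coefficients uniform on $[-\theta,\theta]$, the minimum $d^*$ has exact order $\theta/q$ in probability. Part (ii) then needs only that this order exceed $\kappa^{-2}\sqrt{\log(2q)\log p/n}$. This improves the requirement of Choi [2019] by a factor $q/\sqrt{\log(2q)}$, for every compatible design and every support.

We next turn to a threshold common to all coefficients. Define

$$\Theta_d=\{\beta:\|\beta\|_0\le q,\ \ |\beta_j|\ge d/2\text{ whenever }\beta_j\ne0\}.$$

**Theorem 2.** *Assume (A1), (A2) and (M). There are constants $C_2,c_2>0$, depending only on $(K,c_0)$, such that the following holds. Suppose*

$$q^2\min(q,\log p)\log p\le c_2\kappa^4n,\qquad d^*\ge d\ge\frac{C_2}\kappa\sqrt{\frac{q+\log p}n}.$$

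*Then $\hat\beta^{(o)}$ is the unique minimizer of $L_n$ on $\Theta_d$ with probability at least*

$$1-C/p-C\exp(-cn\kappa^2d^2/q).$$

*Proof.* Put $\Lambda=n\kappa^2d^2$, so that $\Lambda\ge C_2^2(q+\log p)$. Put $r_0=\kappa/(2\sqrt q)$. Apply Lemma 2 with $N=n$ and $A=S$, and write $u=u^S$. The tail bounds below are conditional on covariates in $\mathcal D$.

Since $(q+\log p)/q\ge\log p/\min(q,\log p)$, the hypotheses imply

$$\zeta\le\frac{\sqrt{c_2}}{C_2}\cdot\frac{\kappa d}{\sqrt q},\qquad\zeta\le2c_2r_0 .\tag{3.9}$$

Rank the elements of $U$ by decreasing weight. As $w(U)\le3q$, the element of rank $k$ has weight at most $3q/k$.

*Feasibility.* By (3.6) and Lemma 1(iii),

$$P(\|u\|_\infty>d/4)\le\sum_{k\ge1}2e^{-c\Lambda k/q}\le Ce^{-c\Lambda/q}.$$

Lemma 2(a), (3.2) and (3.9) give $\|\hat\beta^{(o)}-\beta^*-u\|_1\le d/4$. Outside the event above, therefore, $\hat\beta^{(o)}\in\Theta_d$.

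*Separation.* Let $F\subseteq S^c$ with $1\le|F|\le q$. If $F\subseteq U$, let $k(F)$ be the largest rank in $F$. Otherwise let $k(F)=q|F\setminus U|$. We claim that every $h$ supported on $S\cup F$ with $|h_j|\ge d/2$ on $F$ satisfies

$$\|h\|_\Sigma\ge r_F:=\frac{\kappa d}{14}\sqrt{\frac{k(F)}q}.\tag{3.10}$$

If $F\subseteq U$, apply Lemma 1(ii) to the element of rank $k(F)$. This gives $d/2\le4\sqrt{3q/k(F)}\,\|h\|_\kappa$, which implies (3.10).

Otherwise put $F'=F\setminus U$. Then $|F'|d/2\le\|h_{F'}\|_1\le5\sqrt{|F'|}\,\|h\|_\kappa$. The last inequality follows from Lemma 1(i) if $|F'|\le2q/9$, and from (3.2) if not. This again implies (3.10).

*Noise.* Let $\Pi h=\hat H_{SS}^{-1}(\hat Hh)_S$, extended by zeros. This is the $\hat H$-orthogonal projection onto vectors supported on $S$, and

$$(z-\hat Hu)^Th=z^T(h-\Pi h).$$

As $h$ ranges over vectors supported on $S\cup F$, the vector $h-\Pi h$ ranges over a space of dimension $|F|$. That space is determined by the covariates and consists of $2q$-sparse vectors. By (3.3), $\|h-\Pi h\|_\Sigma\le C\|h\|_\Sigma$.

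Put $\bar r_F=\min(r_F,r_0)$. Apply (3.5) to a $1/2$-net of the $\|\cdot\|_\Sigma$-unit sphere of this space, of size at most $5^{|F|}$. We obtain

$$|(z-\hat Hu)^Th|\le\tfrac\nu4\bar r_F\|h\|_\Sigma\quad\text{for all }h\text{ supported on }S\cup F,\tag{3.11}$$

except with probability at most $2\cdot5^{|F|}\{e^{-c\Lambda k(F)/q}+e^{-cn\kappa^2/q}\}$.

We sum this over $F$. At most $2^k$ sets $F\subseteq U$ have $k(F)=k$, and they satisfy $|F|\le k$. At most $2^qp^f$ sets have $|F\setminus U|=f$. There are at most $p^q$ sets in all. The sum is therefore at most

$$2\sum_{k\ge1}10^ke^{-c\Lambda k/q}+2\sum_{f\ge1}10^qp^fe^{-c\Lambda f}+2(5p)^qe^{-cn\kappa^2/q}.$$

Since $\Lambda\ge C_2^2(q+\log p)$ and $n\kappa^2/q\ge q\log p/c_2$, this is at most $Ce^{-c\Lambda/q}+C/p$.

*Comparison.* Let $\beta\in\Theta_d$ differ from $\hat\beta^{(o)}$, and put $F=\operatorname{supp}(\beta)\setminus S$. If $F$ is empty, then $L_n(\beta)>L_n(\hat\beta^{(o)})$ by uniqueness of the oracle estimator.

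Otherwise $h=\beta-\hat\beta^{(o)}$ satisfies (3.10). The vector $g=\bar r_Fh/\|h\|_\Sigma$ then lies on the segment from $0$ to $h$, and $\|g\|_1\le1$ by (3.2). By (3.4), Lemma 2(b) and (3.11),

$$L_n(\hat\beta^{(o)}+g)-L_n(\hat\beta^{(o)})\ge\tfrac34\nu\bar r_F^2-C\zeta\bar r_F .$$

The right side is positive by (3.9). Convexity along the segment gives $L_n(\beta)>L_n(\hat\beta^{(o)})$. □

**Remark 1 (sample size).** Under (M), the sample size conditions of Corollary 1 and Theorem 2 follow from the hypotheses of Choi [2019]. Indeed, $t^2b''(t)\le1$ gives $\|\beta^*\|_\Sigma^2\le1/c_0$. Condition (A5) there bounds the smallest eigenvalue of $\hat\Sigma_{SS}$ away from zero, so Markov's inequality gives $\sqrt q\,d^*\le\|\beta^*\|_2=O(1)$. Together with $d^*\gg\kappa^{-2}q\sqrt{\log p/n}$, this forces $q^3\log p=o(\kappa^4n)$.

**Remark 2 (computation).** By Lemmas 2 and 3 with $T=\emptyset$, the LASSO at level $C\sqrt{\log p/n}$ has $l_1$ error at most $Cq\kappa^{-2}\sqrt{\log p/n}$. Thresholding it at $d/2$ gives a set that differs from $S$ in at most $\ell=Cq\kappa^{-2}d^{-1}\sqrt{\log p/n}$ places. In Theorem 2 it therefore suffices to fit the at most $(p+1)^\ell$ neighbouring models and keep the best fit that lies in $\Theta_d$.

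We now prove the lemmas.

**Lemma 1 (factorization of compatibility).** *Assume (A2). There are a set $U\supseteq S$ with $|U\setminus S|\le q/9$ and weights $w_j\ge1$, $j\in U$, with $w(S)\le2q$ and $w(U)\le3q$. They depend only on $(\Sigma,S,\kappa)$ and have the following properties for every $h\in\mathbb R^p$.*

*(i) If $F\subseteq U^c$ and $|F|\le2q/9$, then $\|h_F\|_1\le\frac12\|h_{(U\cup F)^c}\|_1+4\sqrt{|F|}\,\|h\|_\kappa$.*

*(ii) If $W\subseteq U$, then $\|h_W\|_1\le\frac58\|h_{U^c}\|_1+4\sqrt{w(W)}\,\|h\|_\kappa$.*

*(iii) If $j\in A\subseteq U$, then $(\Sigma_{AA}^{-1})_{jj}\le16w_j/\kappa^2$.*

*Proof.* For $|V|\le4q/3$, define

$$\Gamma(V)=\sup_h\{\|h_V\|_1-\tfrac12\|h_{V^c}\|_1-\|h\|_\kappa^2\}.$$

By (3.1), $0\le\Gamma(V)\le4q/9$. Choose $U$ to maximize $\Gamma(V)-4|V\setminus S|$ among such sets $V$ containing $S$. Comparison with $V=S$ gives $|U\setminus S|\le q/9$.

(i) The set $U\cup F$ has at most $4q/3$ elements. Evaluate its objective at $g+h$ and at $g-h$, and average. We use $\frac12(|s+t|+|s-t|)=\max(|s|,|t|)$ and the parallelogram law to get

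$$\Gamma(U\cup F)\ge\{\|g_U\|_1-\tfrac12\|g_{U^c}\|_1-\|g\|_\kappa^2\}+\{\|h_F\|_1-\tfrac12\|h_{(U\cup F)^c}\|_1-\|h\|_\kappa^2\}.$$

Take the supremum over $g$. The choice of $U$ gives $\Gamma(U\cup F)\le\Gamma(U)+4|F|$, so

$$\|h_F\|_1-\tfrac12\|h_{(U\cup F)^c}\|_1\le4|F|+\|h\|_\kappa^2 .$$

Replace $h$ by $th$, divide by $t$ and take the infimum over $t>0$. This proves (i).

(ii) For nonempty $W\subseteq U$, put

$$\Delta(W)=\sup_h\{\tfrac45\|h_W\|_1-\tfrac12\|h_{U^c}\|_1-\|h\|_\kappa^2\}\le\Gamma(U).$$

Let $\alpha_W\ge0$ satisfy $\sum_{W\ni j}\alpha_W\le1$ for every $j\in U$. We claim that

$$\sum_W\alpha_W\Delta(W)\le20q/9 .\tag{3.12}$$

Take arbitrary vectors $h^W$. Let $\xi_W\in\{0,\pm1\}$ be independent and symmetric with $P(\xi_W\ne0)=\alpha_W/5$, and put $g=\sum_W\xi_Wh^W$. Then

$$E\|g\|_\kappa^2=\tfrac15\sum_W\alpha_W\|h^W\|_\kappa^2,\qquad E\|g_{U^c}\|_1\le\tfrac15\sum_W\alpha_W\|h^W_{U^c}\|_1 .$$

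Fix $j\in U$. For a given $W\ni j$, consider the event that $\xi_W$ is the only nonzero variable among those indexed by sets containing $j$. These events are disjoint, and each has probability at least $\frac45\cdot\frac{\alpha_W}5$. Jensen's inequality removes the independent centered terms with $W\not\ni j$. Hence

$$E|g_j|\ge E\Big|\sum_{W\ni j}\xi_Wh_j^W\Big|\ge\tfrac45\cdot\tfrac15\sum_{W\ni j}\alpha_W|h_j^W| .$$

Inserting $g$ in the definition of $\Gamma(U)$ and taking expectations gives

$$\frac{4q}9\ge\frac15\sum_W\alpha_W\{\tfrac45\|h_W^W\|_1-\tfrac12\|h_{U^c}^W\|_1-\|h^W\|_\kappa^2\}.$$

Taking the supremum over each $h^W$ proves (3.12).

By linear programming duality, (3.12) gives numbers $t_j\ge0$ with $\sum_{j\in U}t_j\le20q/9$ and $\sum_{j\in W}t_j\ge\Delta(W)$ for all $W$. The scaling argument used in (i) yields

$$\tfrac45\|h_W\|_1\le\tfrac12\|h_{U^c}\|_1+2\Big(\sum_{j\in W}t_j\Big)^{1/2}\|h\|_\kappa .$$

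Set $w_j=1+9t_j/20$. The bounds on $w(S)$ and $w(U)$ follow, and (ii) holds because $\frac52\sqrt{20/9}<4$.

(iii) The quantity $(\Sigma_{AA}^{-1})_{jj}$ is the maximum of $h_j^2/\|h\|_\Sigma^2$ over nonzero $h$ supported on $A$. Apply (ii) with $W=\{j\}$. □

The remaining lemmas use the notation of Section 3.3 for a sample of size $N$.

**Lemma 2.** *Assume (A1), (A2), (M) and $q\epsilon\le c\kappa^2$. Fix $A\supseteq S$ with $|A|\le2q$, and put $u=u^A$. With probability at least $1-Cp^{-2}$, the event $\mathcal D$ holds, $L$ has a unique minimizer $\tilde\beta$ among vectors supported on $A$, and:*

*(a) $\|\tilde\beta-\beta^*-u\|_\Sigma\le C\zeta$ and $\|\tilde\beta-\beta^*\|_1\le Cq\epsilon/\kappa^2\le1$;*

*(b) $|h^T\{\nabla L(\tilde\beta)+z-\hat Hu\}|\le C\zeta\|h\|_\Sigma$ for all $h\in\mathcal C$;*

*(c) $\|\nabla L(\tilde\beta)\|_\infty\le C\epsilon$, and $|\tilde\beta_j-\beta_j^*|\le C\epsilon\,(\Sigma_{AA}^{-1})_{jj}^{1/2}$ for all $j\in A$.*

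*Proof.* Condition on covariates in $\mathcal D$. By (3.2), $\|\mathbf x_{i,A}\|_\circ\le2K\sqrt q/\kappa$. By (3.3) and the Cauchy–Schwarz inequality, each column $\hat H_{Ak}$ has $\|\hat H_{Ak}\|_\circ\le1$.

Apply (3.6) with $t=C\epsilon$ to these vectors and to the coordinate vectors $e_j$, $j\in A$. Apply (3.5) to all coordinate vectors. There are at most $4p$ events, so with probability at least $1-Cp^{-2}$,

$$\max_i(\mathbf x_i^Tu)^2\le C\zeta,\qquad\|z\|_\infty+\|\hat Hu\|_\infty\le C\epsilon,\qquad|u_j|\le C\epsilon\|e_j\|_\circ\quad(j\in A).\tag{3.13}$$

The first bound and (3.3) give $\|u\|_\Sigma^2\le C\zeta$. Hence $\|u\|_1\le Cq\epsilon/\kappa^2\le1$ by (3.2).

Since $|b'(s+t)-b'(s)-b''(s)t|\le t^2$, every $h\in\mathcal C$ satisfies

$$|h^T\{\nabla L(\beta^*+u)+z-\hat Hu\}|\le\frac{C\zeta}N\sum_i|\mathbf x_i^Th|\le C\zeta\|h\|_\Sigma .\tag{3.14}$$

The vector $z-\hat Hu$ vanishes on $A$. For $g$ supported on $A$ with $\|g\|_1\le1$, (3.4) and (3.14) therefore give

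$$L(\beta^*+u+g)-L(\beta^*+u)\ge\nu\|g\|_\Sigma^2-C\zeta\|g\|_\Sigma .$$

The right side is positive on the sphere $\|g\|_\Sigma=2C\zeta/\nu$. On that sphere, (3.2) shows that $\|g\|_1$ is at most a constant times $q\epsilon/\kappa^2$, and so at most one. By (3.3), $L$ is strictly convex on vectors supported on $A$. It thus has a unique minimizer $\tilde\beta=\beta^*+u+g$, with $g$ inside the sphere. This proves (a).

Since $b'$ is Lipschitz, (3.3) gives $|h^T\{\nabla L(\tilde\beta)-\nabla L(\beta^*+u)\}|\le C\|h\|_\Sigma\|g\|_\Sigma$ for $h\in\mathcal C$. With (3.14), this proves (b). Part (c) follows from (3.13), from (b) with $h=e_k$, and from $|g_j|\le\|e_j\|_\circ\|g\|_\Sigma$ and $\zeta\le\epsilon$. □

**Lemma 3.** *Assume (A1), (A2), (M) and $C\epsilon\le\mu\le c\kappa^2/q$. Fix $T$ with $|T\setminus U|\le2q/9$. Put $m=w(S\setminus T)+|T\setminus U|$ and $A=S\cup(T\cap U)$.*

*On the event of Lemma 2 for $A$, the function $G(\beta)=L(\beta)+\mu\|\beta_{T^c}\|_1$ attains its minimum. For every minimizer $\hat\beta$, the vector $h=\hat\beta-\tilde\beta$ satisfies*

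$$\|h\|_\kappa\le\frac{C\mu\sqrt m}{\kappa^2},\qquad\|h_{U^c}\|_1\le\frac{C\mu m}{\kappa^2},\qquad\|h\|_1\le\frac{C\mu q}{\kappa^2}.$$

*Proof.* Put $W=S\setminus T$, $F=T\setminus U$ and $O=(S\cup T)^c$. Then $T^c=W\cup O$, $A^c=F\cup O$ and $(U\cup F)^c\subseteq O$.

Let $h$ be any vector with $G(\tilde\beta+h)\le G(\tilde\beta)$ and $\|h\|_1\le1$. Write $\omega=\|h_O\|_1$ and $s=4\sqrt m\,\|h\|_\kappa$. Lemma 1 gives, in turn,

$$\|h_F\|_1\le\tfrac12\omega+s,\qquad\|h_{U^c}\|_1\le\tfrac32\omega+s,\qquad\|h_W\|_1\le\tfrac{15}{16}\omega+\tfrac{13}8s .$$

The gradient $\nabla L(\tilde\beta)$ vanishes on $A$. By Lemma 2(c), its other entries are at most $\mu/48$ in absolute value. Put $D=L(\tilde\beta+h)-L(\tilde\beta)-\nabla L(\tilde\beta)^Th$. Since $\tilde\beta_O=0$,

$$0\le D\le\tfrac\mu{48}(\|h_F\|_1+\omega)+\mu\|h_W\|_1-\mu\omega\le\mu(2s-\omega/32).$$

Thus $\omega\le64s$ and $\|h_{U^c}\|_1\le97s$. Since $m\le20q/9$, (3.1) gives

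$$\|h\|_1\le\tfrac43\sqrt q\,\|h\|_\kappa+\tfrac32\cdot97s\le10^3\sqrt q\,\|h\|_\kappa .$$

So $h\in\mathcal C$, and (3.4) yields $\nu\kappa^2\|h\|_\kappa^2\le D\le8\mu\sqrt m\,\|h\|_\kappa$. The three stated bounds follow for this $h$. In particular $\|h\|_1\le1/2$ when $c$ is small.

The closed convex set $\{G\le G(\tilde\beta)\}$ therefore contains $\tilde\beta$ and no point at $l_1$ distance one from it. It lies inside that ball and is compact. Hence $G$ attains its minimum, and the bounds apply to every minimizer. □

# Chapter 4. Examples and the lower bound

Let $\mathcal P(q,\kappa,d)$ be the class of logistic models with $|S|=q$, $d^*\ge d$ and $\Sigma_{SS}=I$ that satisfy (A1) with $K=1$, (A2), and (M) with $c_0=1/120$.

**Theorem 3.** *Let $0<\kappa\le1/2$, $p\ge2q$ and $qd^2\le1$. Every estimator $\hat S$ of the support satisfies*

$$\sup_{\mathcal P(q,\kappa,d)}P(\hat S\ne S)\ge\max\Big\{\frac14e^{-n\kappa^2d^2/q},\ 1-\frac{n\kappa^2d^2/4+\log2}{\log(p/2)}\Big\}.$$

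*Proof.* We use two standard testing bounds [Tsybakov, 2009, Chapter 2]. Suppose all pairwise Kullback–Leibler divergences are at most $\delta$. With two hypotheses, every test has maximal error at least $e^{-\delta}/4$. With $M$ hypotheses, the maximal error is at least $1-(\delta+\log2)/\log M$.

Since $b''\le1/4$, the divergence between the sample distributions under $\beta$ and $\beta'$, with a common design, is at most $n\|\beta-\beta'\|_\Sigma^2/8$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. In both examples below, all nonzero coefficients equal $d$, and the signs $\eta$, $\eta_j$ are independent of the $\xi_j$.

*Example 1: one nearly duplicated covariate.* Let $X_j=\xi_j$ for $j\ne2$ and $X_2=\eta\xi_1$, where $P(\eta=-1)=\pi=2\kappa^2/q$. Then

$$\|h\|_\Sigma^2\ge2\pi(h_1^2+h_2^2)+\sum_{j>2}h_j^2 .$$

For $|I|\le q$, the Cauchy–Schwarz inequality gives $\|h_I\|_1^2\le(q+1/\pi)\|h\|_\Sigma^2\le q\kappa^{-2}\|h\|_\Sigma^2$. So (A2) holds.

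Compare the supports $\{1,3,\dots,q+1\}$ and $\{2,3,\dots,q+1\}$. Here $\|\beta-\beta'\|_\Sigma^2=4\pi d^2$, so the divergence is at most $n\kappa^2d^2/q$. This gives the first bound.

*Example 2: many exchangeable candidates.* This is the usual single-swap construction, as in Wainwright [2009]. Let $X_j=\xi_j$ for $j<q$ and $X_j=\eta_j\xi_q$ for $j\ge q$. The $\eta_j$ are independent signs with mean $\sqrt{1-\kappa^2}$. Then $\Sigma\succeq\kappa^2I$, which implies (A2).

There are at least $p/2$ supports $\{1,\dots,q-1,k\}$ with $k\ge q$. Their pairwise divergences are at most $n\kappa^2d^2/4$. This gives the second bound.

*Membership in the class.* In both examples, (A1) and $\Sigma_{SS}=I$ are immediate. To check (M), condition on the signs $\eta$ or $\eta_j$. Then $Z=X^Th$ and $V=X^T\beta^*$ are linear forms in the $\xi_j$, with $EZ^4\le3(EZ^2)^2$ and $EV^2=qd^2\le1$. The Cauchy–Schwarz and Chebyshev inequalities give

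$$E[Z^2\mathbf 1\{|V|>4\}]\le\tfrac{\sqrt3}4EZ^2\le\tfrac12EZ^2 .$$

Hence $E[b''(V)Z^2]\ge\frac12b''(4)EZ^2\ge EZ^2/120$. Averaging over the conditioning proves (M). □

Under the sample size condition of Theorem 2, the two bounds match. If $d\le c\kappa^{-1}\sqrt{(q+\log p)/n}$ and $p$ is large, every estimator has worst-case error at least $1/5$. If $d$ is a large multiple of $\kappa^{-1}\sqrt{(q+\log p)/n}$, Theorem 2 makes the error small. The exponent $n\kappa^2d^2/q$ also appears in both theorems.

Because $\Sigma_{SS}=I$ in the examples, a well-conditioned true support does not lower the threshold.

# Chapter 5. Conclusion

Under the compatibility condition, the oracle property in logistic regression requires a minimum signal of order $\kappa^{-1}\sqrt{(q+\log p)/n}$, and this order suffices. A multi-stage calibrated CCCP reaches the oracle estimator under coordinatewise thresholds whose average is of order $\kappa^{-2}\sqrt{\log(2q)\log p/n}$.

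We do not know whether the common threshold of Theorem 2 can be attained in polynomial time, since an individual weight in Theorem 1 may be as large as $2q$. The factor $\sqrt{\log(2q)}$ comes from sample splitting and is absent from the results that assume eigenvalue conditions. As in Choi [2019], the tuning parameters depend on unknown quantities. We have not treated the Huber loss.

# Bibliography

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

S. Choi. *Calibrating Nonconvex Penalized Regression for Logistic Model in Ultra-high Dimension*. PhD thesis, Seoul National University, 2019.

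J. Fan, H. Liu, Q. Sun and T. Zhang. I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46:814–841, 2018.

J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42:819–849, 2014.

Y. Fan and J. Lv. Asymptotic equivalence of regularization methods in thresholded parameter space. *Journal of the American Statistical Association*, 108:1044–1061, 2013.

Y. Guo, Z. Zhu and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. *Advances in Neural Information Processing Systems*, 36, 2023.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45:2455–2482, 2017.

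B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 11, 1974.

E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 25(6):125–187, 1970.

X. Shen, W. Pan, Y. Zhu and H. Zhou. On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics*, 65:807–832, 2013.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55:5728–5741, 2009.

L. Wang, Y. Kim and R. Li. Calibrating nonconvex penalized regression in ultra-high dimension. *Annals of Statistics*, 41:2505–2536, 2013.

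L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37:2178–2201, 2009.

T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19:2277–2293, 2013.
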